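\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sign}

\title{Mean-field Deep ResNet Without a Convergence Assumption:\\
Provable Optimization Via a Rough Last Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

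\begin{document}
\maketitle

\begin{abstract}
Gradient methods routinely fit very deep residual networks to their training data. Lu, Ma, Lu, Lu and Ying explained this in a mean-field model by showing that a stationary point of the Wasserstein gradient flow has zero loss if the blocks are homogeneous and universal and its support separates two spheres. Later guarantees of zero loss either assume that the flow converges or keep it close to its initialization. We prove a theorem that needs none of these hypotheses, for a network whose last residual block keeps a fixed, arbitrarily small step size. If this block is wide and has high-frequency inner weights, then on \textbf{every finite data set}, in \textbf{every hidden dimension} and from \textbf{every initialization of the infinitely deep part}, the flow converges exponentially fast to a global minimizer. The theorem covers a tanh ResNet with all blocks trained, and general blocks followed by random Fourier features of a Mat\'ern kernel of smoothness $\beta<1$. The threshold is sharp: the statement is false for every $\beta>1$. No Lipschitz constraint or shortcut from the input prevents the deep part from merging data points. We exclude such a collapse by showing that the high-frequency energy of the last block is an approximate Lyapunov function.
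\end{abstract}

\noindent\textbf{Key words.} Mean-field analysis, residual networks, global convergence, feature collapse

\section{Introduction}

Residual networks (ResNets) \cite{he} can be trained to almost zero loss at very large depth, although the loss is neither convex nor coercive. Lu, Ma, Lu, Lu and Ying \cite{lu} proposed to study this through the mean-field ODE
\[
\dot X_\rho(x,t)=\int f(X_\rho(x,t),\theta)\,\rho(d\theta,t),\qquad t\in[0,1],
\]
in which $\rho$ is the joint distribution of the weights $\theta$ and the depth $t$ of the residual blocks. Their main theorem concerns a stationary solution $\rho_\infty$ of the Wasserstein gradient flow. If $f$ is universal and positively homogeneous in $\theta$, and the support of $\rho_\infty$ is bounded and separates two spheres at every depth, then $\rho_\infty$ has zero loss.

That theorem does not say that training approaches such a point, and there is a real obstacle. Weights of size $L$ can shrink the distance between two inputs by a factor $e^{-L^2}$. The flow may therefore escape to infinity while it merges inputs with different labels, and the gradient then vanishes at a positive loss. We call this \emph{feature collapse}.

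We show that collapse can be ruled out by one change to the model. We do not send the step size of the last block to zero, so that the network reads
\[
x\longmapsto Z=X_\rho(x,1)\longmapsto \Big\langle w_1,\;Z+\eps\int a\,\sigma(\omega\cdot Z+b)\,d\nu\Big\rangle .
\]
Here $\eps>0$ is arbitrary, and the last block sees the input only through $Z$. What matters is that the kernel of this block is \emph{rough}: its feature vectors at two points a distance $\ell$ apart differ by about $\ell^\beta$, with $\beta<1$.

\subsection{Contribution}
\begin{itemize}
\item We prove that the gradient flow has finite length and converges exponentially fast to zero loss (Theorem~\ref{thm:main}). Convergence and boundedness of the flow are conclusions. We assume no homogeneity or universality of $f$, no condition on the support of $\rho$, and no smallness of the initial loss. The rate and the required size of the last block depend on the initial $\rho$ only through a bound on its second moment.
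\item We obtain the same result for sufficiently deep finite networks, with any number of neurons in the layers before the last (Corollary~\ref{cor:finite}).
\item We show that roughness cannot be dropped. For Mat\'ern features of any smoothness $\beta>1$ the flow can stay at positive loss forever, although the last block alone could fit the data (Proposition~\ref{prop:sharp}).
\end{itemize}
Our setting differs from that of \cite{lu} in two respects. We add the discrete last block; without some change zero loss may be unattainable, since an ODE on the line preserves order \cite{dupont}. Also, the main theorem is for finite data sets. For a general data distribution we remove homogeneity, separation and convergence, but still assume bounded second moments (Proposition~\ref{prop:pop}).

\subsection{Related Work}

\paragraph{Conditional Global Convergence.}
Chizat and Bach \cite{cb} showed for two-layer networks that a convergent mean-field flow with a suitably spread initialization has an optimal limit. Petit, Poon and Peyr\'e \cite{petit} extend this beyond homogeneous activations. For ResNets, Ding, Chen, Li and Wright \cite{ding1,ding2} derive the flow from gradient descent and move the separation hypothesis of \cite{lu} to the initialization. All these results assume convergence. Isobe \cite{isobe} proves convergence of a regularized flow, to a critical point that need not be optimal.

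\paragraph{Local Convergence.}
Barboni, Peyr\'e and Vialard \cite{bpv1,bpv2} prove local Polyak--\L ojasiewicz inequalities. These give convergence when the initial loss is small, or after a large rescaling or lifting of the data; see \cite{bdfp} for transformers. The work closest to ours is that of Chen, Liu, Lu, Chrysos and Cevher \cite{chen}, who also put a trained two-layer network after the mean-field ODE. They take its prefactor, our $\eps$, so large that the parameters stay near their initial distribution and the least eigenvalue of the Gram matrix stays above half its initial value. We allow every $\eps>0$, and that eigenvalue may drop by an arbitrarily large factor (Remark~\ref{rem:nonlazy}). In exchange we need a rough kernel. Kawaguchi and Sun \cite{ks} use a wide last hidden layer together with a modified, two-phase algorithm.

\paragraph{Feature Collapse.}
Gradient descent can already fail for linear ResNets \cite{bhl}. Collapse in front of a kernel layer is familiar in deep kernel learning, where it is prevented by constraining the ResNet to be bi-Lipschitz \cite{sngp,due}. We impose no such constraint. Among our tools, random Fourier features are due to Rahimi and Recht \cite{rr}, and smooth Mat\'ern features were used inside residual blocks in \cite{bpv1}. Lemma~\ref{lem:dyadic} has the form of Assouad's embedding \cite{assouad}, and Proposition~\ref{prop:window} uses Tao's frequency envelopes \cite{tao}.

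\subsection{Notations and Preliminaries}

\paragraph{Notations.}
Except in Proposition~\ref{prop:pop}, $\mu$ is the uniform distribution on inputs $x_1,\dots,x_n$ with labels $y\in\R^n$. We regard vectors in $\R^n$ as functions on the data. Thus $\E_\mu[r]=\frac1n\sum_ir_i$, $\ip{r}{r'}_\mu=\E_\mu[rr']$, and $\|\cdot\|_\mu$ is the associated norm. For $z\in\R^d$ we write $\bar z=(z,1)$ and $\hat z=\bar z/|\bar z|$. Depth is denoted by $t$ and training time by $s$.

\paragraph{Partitions and Levels.}
We identify a partition of the data with the orthogonal projection $P$ that averages over its classes. Its \emph{level} is
\[
E_P=\tfrac12\|(I-P)y\|_\mu^2 ,
\]
the least loss of a predictor that is constant on each class. The set $\mathcal E$ of levels is finite. Fix $\kappa>0$ such that distinct levels differ by at least $4\kappa$.

\section{Limiting Model}

\subsection{A Continuous Model With a Discrete Last Block}

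As in \cite{lu}, the embedding matrix $w_2$ and the unit readout vector $w_1\in\R^d$ are fixed. For a probability measure $\rho=\rho(d\theta,t)\,dt$ on $\R^{d_\theta}\times[0,1]$, let
\begin{equation}\label{eq:ode}
\dot X_\rho(x,t)=\int f(X_\rho(x,t),\theta)\,\rho(d\theta,t),\qquad X_\rho(x,0)=w_2x,\qquad Z_i=X_\rho(x_i,1).
\end{equation}
The neurons of the last block are labelled by their initial inner weights $\xi\in\R^{d+1}$, which have a probability distribution $\nu$. Neuron $\xi$ has an outer weight $a(\xi)\in\R^d$ and an inner weight $v(\xi)=(\omega,b)\in\R^{d+1}$. With $g(z)=\ip{w_1}{z}$, the outputs, residuals and loss are
\begin{equation}\label{eq:loss}
F_i=g(Z_i)+\eps\int\ip{w_1}{a}\,\sigma(v\cdot\bar Z_i)\,d\nu,\qquad r=F-y,\qquad E=\tfrac12\|r\|_\mu^2 .
\end{equation}
Training starts from $a=0$ and $v(\xi)=\xi$. We consider two types of last block.
\begin{itemize}
\item[(T)] \emph{Tanh block.} Here $\sigma=\tanh$ and $\nu_*=\mathcal N(0,\gamma^2I_{d+1})$. Both $a$ and $v$ are trained. We set $\beta=1/2$.
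\item[(F)] \emph{Fourier block.} Here $\sigma=\cos$. Under $\nu_*$, the frequency $\omega$ has density proportional to $(1+|\omega|^2)^{-\beta-d/2}$, and $b$ is independent and uniform on $[0,2\pi]$. Only $a$ is trained. Except in Section~\ref{sec:sharp}, $0<\beta<1$.
\end{itemize}
At width $m<\infty$, $\nu$ is the empirical measure of $m$ independent samples from $\nu_*$. Width $m=\infty$ means $\nu=\nu_*$. We allow it when $\nu_*$ has a finite first moment, that is, for (T) and for (F) with $\beta>1/2$.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item (Data) The points $w_2x_1,\dots,w_2x_n$ are distinct.
\item (Growth of the blocks) The function $f$ is $C^2$ and
\[
|f(0,\theta)|+\|\nabla_xf(x,\theta)\|\le C_f(1+|\theta|^2).
\]
The ratio $\|\nabla_\theta f(x,\theta)\|/(1+|\theta|)$ is bounded when $x$ stays in a bounded set. For type (T) we also require $|f(x,\theta)|\le C_f(1+|\theta|)$.
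\item (Initialization) The initial measure $\rho_0$ has uniform $t$-marginal and $\int|\theta|^2d\rho_0\le M_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
The block $f(x,\theta)=a\tanh(\omega\cdot x+b)$ is allowed for both types. With type (T), all neurons of the network then have the same form and all are trained. Type (F) also allows unbounded activations such as softplus, GELU and SiLU, in blocks $a\,\sigma(\omega\cdot x+b)$ or $\sigma(\theta x)$. The measure $\rho_0(\cdot,t)$ may be a single Dirac mass.
\end{remark}

\begin{lemma}[Well-posedness of the Forward Model]\label{lem:forward}
If $M=\int|\theta|^2d\rho<\infty$, then \eqref{eq:ode} has a unique solution. With $\Gamma=e^{C_f(1+M)}$,
\[
1+|X_\rho(x,t)|\le\Gamma(1+|w_2x|),\qquad
\Gamma^{-1}|w_2(x-x')|\le|X_\rho(x,t)-X_\rho(x',t)|\le\Gamma|w_2(x-x')|.
\]
For type (T), also $|X_\rho(x,t)|\le|w_2x|+C_f(1+\sqrt M)$.
\end{lemma}
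\begin{proof}
At depth $t$, the Lipschitz constant of the velocity field and its size at the origin are at most $C_f\int(1+|\theta|^2)\rho(d\theta,t)$. The integral of this bound over $t$ is $\log\Gamma$. Apply Carath\'eodory's theorem, and Gronwall's inequality in both directions of $t$. The last claim follows by integrating the bound on $|f|$.
\end{proof}

\subsection{A Rough Block Outruns Feature Collapse}

This subsection is informal and is not used in the proofs. Let $L(s)$ be the distance travelled by the parameters. The features stay $e^{-CL^2}$ apart, so the last block gives $-\partial_sE\ge e^{-CL^2}E$. This forces $E\to0$ if $L^2=o(\log s)$, whereas energy dissipation alone gives only $L^2=o(s)$. We will close the gap by proving
\begin{equation}\label{eq:goal}
\int_0^\infty\big(E(s)-E(\infty)\big)\,ds<\infty .
\end{equation}

Suppose that the features collapse into clusters, so that $E(\infty)$ is a level. As long as the loss is above that level, the network varies inside the clusters in the wrong direction. Low frequencies hardly vary inside a small cluster, so the excess loss is produced by the high frequencies of the last block. Training drains their energy at a rate at least comparable to that excess, and this suggests \eqref{eq:goal}. The difficulty is that the deep part moves the clusters, which can pump energy from low to high frequencies. However, $n$ points determine at most $n$ length scales at a time. Among many possible cutoff frequencies, there is therefore one across which little energy passes.

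\section{Landscape Analysis of the Mean-Field Model}

\subsection{Gradient via the Adjoint Equation}

The adjoint variables solve
\[
\dot p_i=-\Big(\int\nabla_xf(X_\rho(x_i,t),\theta)\rho(d\theta,t)\Big)^{\!\top}p_i,\qquad
p_i(1)=r_i\Big(w_1+\eps\int\ip{w_1}{a}\sigma'(v\cdot\bar Z_i)\,\omega\,d\nu\Big).
\]
As in \cite{lu}, the first variation is $\frac{\delta E}{\delta\rho}(\theta,t)=\frac1n\sum_i\ip{p_i(t)}{f(X_\rho(x_i,t),\theta)}$. We use the layerwise Wasserstein gradient flow of \cite{ding1,bpv2}, which models ordinary training. Remark~\ref{rem:general} treats the variant in \cite{lu}, where blocks also move in depth. Write $\rho_s=(\Theta_s,t)_\#\rho_0$ with $\Theta_0(\theta,t)=\theta$. The flow is
\begin{gather}
\partial_s\Theta=-\nabla_\theta\frac{\delta E}{\delta\rho}(\Theta,t),\label{eq:deep}\\
\partial_sa=-\E_\mu\big[r\,\sigma(v\cdot\bar Z)\big]w_1,\qquad
\partial_sv=\begin{cases}-\ip{w_1}{a}\,\E_\mu\big[r\,\sigma'(v\cdot\bar Z)\bar Z\big]&\text{for (T)},\\0&\text{for (F)}.\end{cases}\label{eq:last}
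\end{gather}
Its speed $q$ is given by $q^2=\|\partial_s\Theta\|_{L^2(\rho_0)}^2+\eps\|\partial_s(a,v)\|_{L^2(\nu)}^2$. By a \emph{solution} we mean a locally absolutely continuous curve in these $L^2$ metrics that satisfies \eqref{eq:deep}, \eqref{eq:last} and
\begin{equation}\label{eq:energy}
\int_s^{s'}q^2\le E(s)-E(s')\qquad\text{for all }s\le s'.
\end{equation}
Our results hold for every solution, so we do not need uniqueness.

\begin{proposition}[Existence]\label{prop:exist}
If $\rho_0$ has compact support, a solution exists for all $s\ge0$.
\end{proposition}
\begin{proof}
On a short time interval, prescribe a continuous signal $(Z_i,r_i,p_i(1))_{i\le n}$ within distance $1$ of its initial value. Then \eqref{eq:deep} and \eqref{eq:last} are locally Lipschitz ODEs for $(\Theta,a,v-\xi)$ in $L^\infty$. Their solutions have bounded velocities and depend continuously on the signal. Recompute the signal from these solutions. Since $\int|\xi|\,d\nu<\infty$, it is a uniformly continuous function of $(\Theta,a,v-\xi)$ on bounded subsets of $L^\infty$. The new signal thus has a fixed modulus of continuity, and Schauder's theorem gives a fixed point if the interval is short.

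The chain rule gives equality in \eqref{eq:energy}. On bounded time intervals this bounds $r$ and the second moment of $\rho_s$, hence also $X_\rho$, $a$, $v-\xi$ and $p_i$. Then $|\partial_s\Theta|\le C(1+|\Theta|)$, so the solution can be continued.
\end{proof}

\subsection{Landscape Analysis}

We compare the last block with a reference kernel $\kk$, and measure distances between features by a matching metric:
\begin{align*}
\text{(T)}\quad&\kk(z,z')=\E[\sgn(\zeta\cdot\hat z)\sgn(\zeta\cdot\hat z')]=\tfrac2\pi\arcsin(\hat z\cdot\hat z'),&&\dist(z,z')=|\hat z-\hat z'|,\\
\text{(F)}\quad&\kk(z,z')=\textstyle\int\cos(\xi\cdot\bar z)\cos(\xi\cdot\bar z')\,d\nu_*,&&\dist(z,z')=|z-z'|.
\end{align*}
Here $\zeta\sim\mathcal N(0,I_{d+1})$. Since $z$ is the first $d$ coordinates of $\hat z$ divided by the last one,
\begin{equation}\label{eq:chart}
|z-z'|\le|\bar z|\,(1+|z'|)\,|\hat z-\hat z'|.
\end{equation}
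We call the last block \emph{$\eta$-accurate} if
\[
\Big|\int\sigma(v\cdot\bar z)\,\sigma(v'\cdot\bar z')\,d\nu-\kk(z,z')\Big|\le\eta
\]
whenever $|z|$, $|z'|$, $\|v-\xi\|_{L^2(\nu)}$ and $\|v'-\xi\|_{L^2(\nu)}$ are at most $1/\eta$. For type (F) only $v=v'=\xi$ is considered.

\begin{lemma}\label{lem:accurate}
For $\eta,\delta\in(0,1)$ there are $m_0$ and $\gamma_0$ with the following property. If $m\ge m_0$, and $\gamma\ge\gamma_0$ for type (T), then the last block is $\eta$-accurate with probability at least $1-\delta$, and surely if $m=\infty$.
\end{lemma}
\begin{proof}
The law of large numbers holds uniformly over a bounded family of functions that depends continuously on a compact parameter, and uniformly over a Vapnik--Chervonenkis class of sets \cite[Chapter~19]{vdv}. The first statement settles (F).

For (T), write $\xi=\gamma\zeta$. If $|\zeta\cdot\hat z|\ge\gamma^{-1/2}$ and $|v-\xi|\le\sqrt\gamma/2$, then $|\tanh(v\cdot\bar z)-\sgn(\zeta\cdot\hat z)|\le2e^{-\sqrt\gamma}$. By Chebyshev's inequality, the remaining neurons have mass at most
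\[
\nu\big(|\zeta\cdot\hat z|<\gamma^{-1/2}\big)+4/(\eta^2\gamma).
\]
Intersections of two half-spaces form a Vapnik--Chervonenkis class. Hence the first term is at most $\gamma^{-1/2}+o(1)$, and $\int\sgn(\zeta\cdot\hat z)\sgn(\zeta\cdot\hat z')\,d\nu=\kk(z,z')+o(1)$. Both errors tend to zero in probability as $m\to\infty$, uniformly in $z,z',\gamma$.
\end{proof}

The next two lemmas express the roughness of $\kk$ from above and from below. Lipschitz constants refer to $\dist$.

\begin{lemma}\label{lem:dyadic}
There are a Hilbert space $\HH=\bigoplus_{j\ge0}\HH_j$ and a map $\Phi=(\Phi_j)_j:\R^d\to\HH$ such that
\[
\kk(z,z')=\ip{\Phi(z)}{\Phi(z')},\qquad\|\Phi_j(z)\|\le C2^{-\beta j},\qquad\Lip(\Phi_j)\le C2^{(1-\beta)j}.
\]
\end{lemma}
\begin{proof}
For (F), take $\HH=L^2(\nu_*)$ and $\Phi(z)=\cos(\xi\cdot\bar z)$. Split it according to the sets $\{|\omega|\le1\}$ and $\{2^{j-1}<|\omega|\le2^j\}$, $j\ge1$. The $j$th set has mass at most $C4^{-\beta j}$, and on it $\cos(\xi\cdot\bar z)$ is $2^j$-Lipschitz in $z$.

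For (T), expand $\frac2\pi\arcsin u=\sum_{l\ge1}c_lu^l$, where $0\le c_l\le Cl^{-3/2}$. Take $\Phi(z)=(\sqrt{c_l}\,\hat z^{\otimes l})_l$, and let $\Phi_j$ collect the terms with $4^{j-1}<l\le4^j$. We have $\|\hat z^{\otimes l}\|=1$ and
\[
\|\hat z^{\otimes l}-\hat z'^{\otimes l}\|^2=2\big(1-(\hat z\cdot\hat z')^l\big)\le l\,|\hat z-\hat z'|^2 .
\]
On the $j$th group, $\sum c_l\le C2^{-j}$ and $\sum lc_l\le C2^j$.
\end{proof}

Given $z_1,\dots,z_n\in\R^d$, let $P(\ell)$ be the partition into connected components of the graph with edges $\dist(z_i,z_l)<\ell$. We call these components \emph{clusters}. They have diameter at most $n\ell$, and they are refined as $\ell$ decreases.

\begin{lemma}\label{lem:lower}
Let $0<\ell\le1$, and for type (T) let also $\ell\le1/\max_i|\bar z_i|$. Then for every $r\in\R^n$,
\[
\ell^\beta\|P(\ell)r\|_\mu\le C\,\big\|\E_\mu[r\,\Phi(z)]\big\|,\qquad C=C(n,d,\beta).
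\]
\end{lemma}
\begin{proof}
Put $T=\E_\mu[r\Phi(z)]$ and $A=128n^3$. Two consecutive partitions among $P(\ell),P(\ell/A),\dots,P(\ell/A^n)$ coincide, and refining a partition increases $\|Pr\|_\mu$. At the cost of a constant, we may thus assume $P(\ell)=P(\ell/A)$. The clusters then have diameter at most $n\ell/A$ and mutual distances at least $\ell$. It suffices to prove $\ell^\beta|\sum_{i\in Q}r_i|\le C\|T\|$ for each cluster $Q$. Say $1\in Q$.

\emph{Type (F).} Let $\varpi$ be the density of $\omega$, and let $\varphi\in C_c^\infty(\R^d)$ be real with Fourier transform $\mathcal F\varphi$. Put $\varphi^*(\omega,b)=2(2\pi)^{-d}\operatorname{Re}(\mathcal F\varphi(\omega)e^{-\mathrm ib})/\varpi(\omega)$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\varphi(z)=\ip{\varphi^*}{\Phi(z)},\qquad\|\varphi^*\|^2\le C\int|\mathcal F\varphi(\omega)|^2(1+|\omega|^2)^{\beta+d/2}d\omega .
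\end{equation}
Take $\varphi(z)=\chi((z-z_1)/\ell)$, where $\chi$ is smooth, equals $1$ on the ball of radius $1/2$ and vanishes outside the open unit ball. By scaling, $\|\varphi^*\|\le C\ell^{-\beta}$. Since $\frac1n\sum_{i\in Q}r_i=\ip{\varphi^*}{T}$, the claim follows.

\emph{Type (T).} Write $\zeta=u\hat z_1+\zeta^\perp$ with $\zeta^\perp\perp\hat z_1$, and put $G(u,\zeta^\perp)=\E_\mu[r\sgn(\zeta\cdot\hat z)]$. Then $\|T\|^2=\E[G^2]$. If $\phi_i$ is the angle between $\hat z_1$ and $\hat z_i$, then
\[
\zeta\cdot\hat z_i=u\cos\phi_i+\zeta^\perp\cdot\hat z_i,\qquad\zeta^\perp\cdot\hat z_i\sim\mathcal N(0,\sin^2\phi_i),\qquad\sin\phi_i=\tfrac12|\hat z_1-\hat z_i|\,|\hat z_1+\hat z_i|.
\]
For $i\in Q$ we have $\sin\phi_i\le n\ell/A$ and $\cos\phi_i\ge1/2$. For $i\notin Q$, both $|\hat z_1-\hat z_i|$ and $|\hat z_1+\hat z_i|$ are at least $\ell$, the latter by its last coordinate. One of them is at least $\sqrt2$, so $\sin\phi_i\ge\ell/2$.

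Let $u_0=\ell/(32n)$, and consider the conditions $|\zeta^\perp\cdot\hat z_i|<u_0$ for $i\in Q$ and $|\zeta^\perp\cdot\hat z_i|>4u_0$ for $i\notin Q$. Each fails with probability at most $1/(4n)$. If all of them hold and $u\in[2u_0,4u_0]$, then replacing $u$ by $-u$ changes the signs in $Q$ from $+1$ to $-1$ and changes no other sign. So $G(u,\zeta^\perp)-G(-u,\zeta^\perp)=\frac2n\sum_{i\in Q}r_i$. As $u$ is a standard Gaussian independent of $\zeta^\perp$, we get $\E[G^2]\ge C^{-1}\ell\,(\sum_{i\in Q}r_i)^2$.
\end{proof}

\subsection{Analysis of the Wasserstein Gradient Flow}

We use very little about the deep part, and the following definition records what we use.

\begin{definition}\label{def:run}
A \emph{run with constant $K$} on $[0,S_*)$, $S_*\le\infty$, consists of Borel curves $Z_i(s)$, weights $(a,v)$ that solve \eqref{eq:last} from $(0,\xi)$ with $r$ and $E$ given by \eqref{eq:loss}, and a function $q\ge\sqrt\eps\,\|\partial_s(a,v)\|_{L^2(\nu)}$ that satisfies \eqref{eq:energy}. With $L(s)=1+\int_0^sq$, we require
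\begin{equation}\label{eq:run}
|Z_i-Z_l|\ge e^{-KL^2}\ \ (i\ne l),\qquad|Z_i|\le e^{KL^2},\qquad\text{and for type (T),}\quad|Z_i|\le KL .
\end{equation}
\end{definition}

Until Theorem~\ref{thm:main}, constants $C$ depend only on $n,d,y,\eps,\beta,K$. In a run, $E$ is nonincreasing and $E(0)\le C$. Hence $r$ and $F$ are bounded by $C$, and $L(s)\le1+C\sqrt s$.

\subsection*{Energy at High Frequencies}

Define
\[
T(s)=\E_\mu[r(s)\,\Phi(Z(s))],\qquad H(s)=-\eps\int_0^sT,\qquad V_J(s)=\frac1{2\eps}\sum_{j>J}\|H_j(s)\|^2,
\]
where a subscript $j$ denotes the component in $\HH_j$. By \eqref{eq:chart} and \eqref{eq:run}, Lemma~\ref{lem:lower} applies with some $\ell\ge e^{-CL^2}$ for which $P(\ell)=I$. Therefore
\begin{equation}\label{eq:pl}
\|T\|^2\ge e^{-CL^2}E .
\end{equation}
Suppose that the last block is $\eta$-accurate. Expanding $\|\partial_sa\|_{L^2(\nu)}^2$ as a double sum over the data gives
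\begin{equation}\label{eq:Tq}
\eps\|T\|^2\le q^2+2\eps\eta E\qquad\text{as long as}\quad e^{KL^2}+L/\sqrt\eps\le1/\eta .
\end{equation}
Call a time $S<S_*$ \emph{covered} if this last condition holds at $S$ and $\eta S^2\le1$. For $s\le S$ with $S$ covered, we have
\begin{equation}\label{eq:compare}
\|H(s)\|\le\eps\int_0^s\|T\|\le CL(s),\qquad\big|F_i-g(Z_i)-\ip{H}{\Phi(Z_i)}\big|\le C\eta S .
\end{equation}
The first bound follows from \eqref{eq:Tq}. For the second, integrate the equation for $a$, insert the result in \eqref{eq:loss}, and use accuracy with the weights and features at two different times.

\begin{proposition}\label{prop:window}
There are constants $C_1$ and $C$ such that the following holds. Let $S$ be covered, with $\eta S\le1/C_1$. Call an integer $J$ \emph{admissible} if $2^{\beta J}\ge C_1L(S)$.
\begin{itemize}
\item[(a)] For every admissible $J$ and almost every $s\le S$,
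\[
\min_{E'\in\mathcal E}|E(s)-E'|\le C4^{\beta J}\big(q(s)^2+\eta\big)+C2^{-\beta J}L(S)+C\eta S .
\]
\item[(b)] Suppose that $E_*\in\mathcal E$ and $|E-E_*|\le\kappa$ on $[s_0,S]$. Then any set of $N$ admissible integers contains a $J$ with
\[
\int_{s_0}^S(E-E_*)+V_J(S)\le V_J(s_0)+C4^{\beta J}\big(E(s_0)-E(S)\big)+C\frac{L(S)^2}{N^2}+C\eta S(S+4^{\beta J}).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $B=L(S)$, and let $j_0$ be the least integer with $2^{\beta j_0}\ge(1+K)B$. We take $C_1\ge1+K$, so admissible integers are at least $j_0$. No constant $C$ below depends on $C_1$.

\emph{Step 1: few scales are active at a time.} For $s\le S$ and $j\ge j_0$, let $P_j=P(2^{-j})$ be the partition defined by the features $Z_i(s)$, and put $\tau_j=2^{-\beta j}\|P_jr\|_\mu$. Lemma~\ref{lem:lower} applies by the choice of $j_0$, and gives $\tau_j\le C\|T\|$. The indices $j\ge j_0$ split into at most $n$ intervals on which $P_j$ is constant, and on each of them $\tau_j$ decays geometrically. So $\sum_{j\ge j_0}\tau_j\le C\|T\|$.

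With $\alpha=\frac12\min(\beta,1-\beta)$, define the envelopes
\[
\tilde\tau_j(s)=\sum_{j'\ge j_0}2^{-\alpha|j-j'|}\tau_{j'}(s),\qquad\Lambda_j=2^{-\alpha(j-j_0)}B+\int_0^S\tilde\tau_j\,ds .
\]
By \eqref{eq:compare} and the definition,
\begin{equation}\label{eq:env}
\sum_{j\ge j_0}\Lambda_j\le CB,\qquad\Lambda_{j_0}\ge B,\qquad\Lambda_j\le2^{\alpha|j-j'|}\Lambda_{j'} .
\end{equation}

\emph{Step 2: the size of each frequency band.} Let $\varphi$ be a function on $\{Z_1,\dots,Z_n\}$ with values in a Hilbert space. The features are distinct, so $I-P_j=\sum_{j'\ge j}(P_{j'+1}-P_{j'})$. The vector $(P_{j'+1}-P_{j'})r$ has norm at most $\|P_{j'+1}r\|_\mu$. It sums to zero on each cluster of $P_{j'}$, and these clusters have diameter at most $n2^{-j'}$. Hence
\begin{equation}\label{eq:chain}
\big\|\E_\mu[\varphi(Z)\,(I-P_j)r]\big\|\le n\Lip(\varphi)\sum_{j'\ge j}2^{-j'}\|P_{j'+1}r\|_\mu\le C\Lip(\varphi)\,2^{-(1-\beta)j}\,\tilde\tau_j .
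\end{equation}
Take $\varphi=\Phi_j$. By Lemma~\ref{lem:dyadic}, the contribution of $(I-P_j)r$ to $T_j$ has norm at most $C\tilde\tau_j$, and that of $P_jr$ has norm at most $C\tau_j$. Integrating in time gives
\begin{equation}\label{eq:band}
\|H_j(s)\|\le C\Lambda_j\qquad(j\ge j_0,\ s\le S).
\end{equation}

\emph{Step 3: low and high frequencies.} For admissible $J$, put
\[
u=g+\sum_{j\le J}\ip{H_j}{\Phi_j(\cdot)},\qquad h=\sum_{j>J}\ip{H_j}{\Phi_j(\cdot)} .
\]
We restrict these functions to the features and view them also as vectors in $\R^n$. Then
\begin{equation}\label{eq:split}
\|F-u-h\|_\mu\le C\eta S,\qquad\partial_sV_J=-\sum_{j>J}\ip{H_j}{T_j}=-\ip{r}{h}_\mu .
\end{equation}
For type (F), $\Lip(g)\le1$. For type (T), \eqref{eq:chart} and \eqref{eq:run} give $\Lip(g)\le CB^2\le C2^{j_0/2}B$ on the features. Since $\|H\|\le CB$, in both cases $g$ and the terms $j<j_0$ together have Lipschitz constant at most $C2^{(1-\beta)j_0}B$. By \eqref{eq:env}, \eqref{eq:band} and $\alpha<\min(\beta,1-\beta)$,
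\begin{equation}\label{eq:uh}
\Lip(u)\le C\sum_{j=j_0}^J2^{(1-\beta)j}\Lambda_j\le C2^{(1-\beta)J}\Lambda_J,\qquad
\|h\|_\mu\le C\sum_{j>J}2^{-\beta j}\Lambda_j\le C2^{-\beta J}\Lambda_J .
\end{equation}

\emph{Step 4: comparison with a level.} Write $P=P_J$. Expanding $(I-P)y=(I-P)F-(I-P)r$ gives
\begin{equation}\label{eq:identity}
E-E_P=\tfrac12\|Pr\|_\mu^2+\ip{(I-P)r}{F}_\mu-\tfrac12\|(I-P)F\|_\mu^2 .
\end{equation}
By \eqref{eq:split} and \eqref{eq:uh},
\[
\|(I-P)F\|_\mu\le n2^{-J}\Lip(u)+\|h\|_\mu+C\eta S\le C(2^{-\beta J}B+\eta S).
\]
Since $r$ and $F$ are bounded, and using \eqref{eq:Tq} for the second inequality,
\begin{equation}\label{eq:level}
|E-E_P|\le\tfrac12\|Pr\|_\mu^2+C(2^{-\beta J}B+\eta S),\qquad\|Pr\|_\mu^2=4^{\beta J}\tau_J^2\le C4^{\beta J}(q^2+\eta).
\end{equation}
This proves (a).

Choose $C_1$ so large that the term $C(2^{-\beta J}B+\eta S)$ in \eqref{eq:level} is at most $\kappa$. Under the hypothesis of (b), $|E_P-E_*|\le2\kappa+\frac12\|Pr\|_\mu^2$ on $[s_0,S]$. The left side is either zero or at least $4\kappa$. In both cases
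\begin{equation}\label{eq:gap}
E_P-E_*\le\|Pr\|_\mu^2 .
\end{equation}

\emph{Step 5: the energy balance.} By \eqref{eq:chain}, \eqref{eq:split} and \eqref{eq:uh},
\begin{align*}
\ip{(I-P)r}{F}_\mu&\le\ip{r}{h}_\mu-\ip{Pr}{h}_\mu+\ip{(I-P)r}{u}_\mu+C\eta S\\
&\le-\partial_sV_J+C\Lambda_J\tilde\tau_J+C\eta S .
\end{align*}
Combining this with \eqref{eq:identity}, \eqref{eq:level} and \eqref{eq:gap}, we obtain, almost everywhere on $[s_0,S]$,
\[
E-E_*+\partial_sV_J\le C4^{\beta J}(q^2+\eta)+C\Lambda_J\tilde\tau_J+C\eta S .
\]
Integrate, using \eqref{eq:energy} and $\int_{s_0}^S\tilde\tau_J\le\Lambda_J$. By \eqref{eq:env}, one of any $N$ admissible integers has $\Lambda_J\le CB/N$. This proves (b).
\end{proof}

\subsection*{Convergence Results}

\begin{proposition}\label{prop:runs}
There are $\eta,\lambda>0$ and $\bar L<\infty$, depending only on $n,d,y,\eps,\beta,K$, such that every run with constant $K$ and an $\eta$-accurate last block satisfies
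\[
L(s)\le\bar L,\qquad E(s)\le e^{-\lambda s}E(0)\qquad(0\le s<S_*).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:pl} and \eqref{eq:Tq}, for every $B$ there is $\lambda_B>0$ such that, for all sufficiently small $\eta$, we have $q^2\ge\lambda_BE$ as long as $L\le B$. Then \eqref{eq:energy} gives $E(s')\le E(s)/(1+\lambda_B(s'-s))$. Subdividing the interval, we get
\begin{equation}\label{eq:decay}
E(s')\le e^{-\lambda_B(s'-s)}E(s)\qquad\text{if }s\le s'\text{ and }L(s')\le B .
\end{equation}
It therefore suffices to bound $L$. Suppose this is impossible. Then for each $k$ there is a run with a $1/k$-accurate last block and $\sup L^{(k)}>k$.

\emph{Step 1: passing to a limit.} Since $L^{(k)}(s)\le1+C\sqrt s$, the lifetimes of these runs tend to infinity, and each fixed $S$ is covered for large $k$. On bounded intervals, $L^{(k)}$ and $V_J^{(k)}$ are uniformly bounded and equicontinuous, by \eqref{eq:energy} and $\|T\|\le C$. The functions $E^{(k)}$ are bounded and monotone. By the theorems of Arzel\`a--Ascoli and Helly, all of them converge pointwise on $[0,\infty)$ along a subsequence. From now on $L,V_J,E$ denote the limits. They satisfy $0\le V_{J+1}\le V_J\le CL^2$. Put
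\[
E_*=\lim_{s\to\infty}E(s),\qquad\bar E=E-E_*,\qquad\mathcal I(s)=1+\int_0^s\bar E .
\]
By monotonicity, $s\bar E(s)\le\mathcal I(s)$. For $0<s<S$ we have
\begin{align}
(L(S)-L(s))^2&\le(S-s)\bar E(s),\label{eq:L1}\\
(L(S)-L(s))^2&\le\log(S/s)\Big(s\bar E(s)+\int_s^S\bar E\Big)\le\log(S/s)\,\mathcal I(S).\label{eq:L2}
\end{align}
Both follow by applying Cauchy--Schwarz and \eqref{eq:energy} to each run and letting $k\to\infty$. For \eqref{eq:L2} we use the weight $s'$ and the identity
\[
\int_s^Ss'q(s')^2ds'=s\int_s^Sq^2+\int_s^S\Big(\int_{s'}^Sq^2\Big)ds'.
\]

By \eqref{eq:L1}, $L(S)=o(\sqrt S)$. So for large $S$, an integer $J$ with $\sqrt S\le2^{\beta J}<2\sqrt S$ is admissible for all large $k$. Average Proposition~\ref{prop:window}(a) over $[S/2,S]$ and let $k\to\infty$. The average distance from $E$ to $\mathcal E$ on this interval is then at most $C\bar E(S/2)+CL(S)/\sqrt S$, which tends to zero. Hence $E_*\in\mathcal E$.

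We can now pass to the limit in Proposition~\ref{prop:window}(b), along a further subsequence on which $J$ is constant. If $\bar E(s)<\kappa$ and $S>s$, then any set of $N$ integers with $2^{\beta J}\ge2C_1L(S)$ contains a $J$ such that
\begin{equation}\label{eq:key}
\mathcal I(S)+V_J(S)\le\mathcal I(s)+V_J(s)+C4^{\beta J}\bar E(s)+CL(S)^2/N^2 .
\end{equation}

\emph{Step 2: the length grows more slowly than any power.} Put $U=L^2+\mathcal I$. Fix $R\ge3$, and choose $N$ so that the last term of \eqref{eq:key} is at most $L(S)^2/(8\log R)$. Take $S=Rs$ and the $N$ smallest permitted integers. They satisfy $4^{\beta J}\le C_NL(Rs)^2$. Since $\bar E(s)\to0$, for all large $s$ we get
\[
\mathcal I(Rs)\le CU(s)+\frac{L(Rs)^2}{4\log R}.
\]
By \eqref{eq:L2}, also $L(Rs)^2\le2L(s)^2+2\log R\;\mathcal I(Rs)$. Together these give $U(Rs)\le C\log R\;U(s)$ for large $s$, with $C$ independent of $R$. Iterating,
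\[
\limsup_{s\to\infty}\frac{\log U(s)}{\log s}\le\frac{\log(C\log R)}{\log R}.
\]
Letting $R\to\infty$ shows that $L(s)=s^{o(1)}$.

\emph{Step 3: the excess loss is integrable.} Let $s_i=2^{2^i}$, so that $s_{i+1}=s_i^2$. For large $i$, at least $2^{i-3}$ integers $J$ satisfy $s_i^{1/8}\le2^{\beta J}<s_i^{1/4}$. By Step~2, all of them are permitted in \eqref{eq:key} for $s=s_i$ and $S=s_{i+1}$. Let $J_i$ be one for which \eqref{eq:key} holds, and put $Y_i=\mathcal I(s_i)+V_{J_i}(s_i)$. Since $J_{i+1}>J_i$, we have $V_{J_{i+1}}\le V_{J_i}$, and so
\[
Y_{i+1}\le Y_i+Cs_i^{1/2}\bar E(s_i)+C4^{-i}L(s_{i+1})^2 .
\]
Now $\bar E(s_i)\le Y_{i+1}/s_i$, and \eqref{eq:L2} with $s=1$ gives $L(s_{i+1})^2\le C2^iY_{i+1}$. Thus $(1-C2^{-i})Y_{i+1}\le Y_i$ for large $i$. The sequence $Y_i$ is therefore bounded, and $\int_0^\infty\bar E<\infty$.

\emph{Step 4: the limit has zero loss and finite length.} By \eqref{eq:L2},
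\[
\limsup_{S\to\infty}\frac{L(S)^2}{\log S}\le s\bar E(s)+\int_s^\infty\bar E\qquad\text{for every }s>0.
\]
The right side tends to zero as $s\to\infty$, because $\bar E$ is monotone and integrable. So $L(S)^2=o(\log S)$. From \eqref{eq:energy}, \eqref{eq:pl} and \eqref{eq:Tq} we obtain, for large $s$,
\[
E(s)-E(2s)\ge\eps s\,e^{-CL(2s)^2}E(2s)\ge3E(2s).
\]
Hence $E(2^i)=O(4^{-i})$ and $E_*=0$. Summing \eqref{eq:L1} over dyadic intervals, after taking square roots, gives $L(\infty)<\infty$.

\emph{Step 5: return to the runs.} We finish with the usual local argument, as in \cite{bpv1,bpv2}. Let $B=L(\infty)+2$, and fix $s$ with $\sqrt{E(s)}<\frac12(1-e^{-\lambda_B/2})$. For large $k$, the same inequality holds for $E^{(k)}(s)$, and $L^{(k)}(s)\le B-1$. Apply \eqref{eq:energy} and \eqref{eq:decay} on successive unit intervals. After time $s$, and until $L^{(k)}$ reaches $B$, the length grows by at most
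\[
\sum_{i\ge0}e^{-\lambda_Bi/2}\sqrt{E^{(k)}(s)}<\tfrac12 .
\]
So $L^{(k)}$ never reaches $B$. For $k>B$ this contradicts $\sup L^{(k)}>k$.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:main}
Fix the data, $w_1$, $w_2$, the constants $C_f$ and $M_0$, any $\eps>0$ and $\delta\in(0,1)$, and either type (T) or type (F) with $0<\beta<1$. There are positive constants $m_0,\gamma_0,\lambda,\bar L$, depending only on these, with the following property.

Let $m\ge m_0$, and for type (T) let $\gamma\ge\gamma_0$. With probability at least $1-\delta$ over the last block, and surely if $m=\infty$, the following holds simultaneously for all $f$ and $\rho_0$ that satisfy Assumption~\ref{as}. Every solution of the gradient flow \eqref{eq:deep}--\eqref{eq:last} satisfies
\[
E(s)\le e^{-\lambda s}E(0)\quad\text{for all }s\ge0,\qquad\int_0^\infty q\,ds\le\bar L .
\]
The parameters converge in $L^2$ at rate $O(e^{-\lambda s/2})$ to a global minimizer with zero loss. In particular $\rho_s$ converges in $W_2$.
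\end{theorem}

\begin{proof}
We have $\|\Theta_s\|_{L^2(\rho_0)}\le\sqrt{M_0}+\int_0^sq\le(1+\sqrt{M_0})L(s)$. By Lemma~\ref{lem:forward}, every solution is a run, with a constant $K$ that depends only on the points $w_2x_i$, on $C_f$ and on $M_0$. Take $\eta,\lambda,\bar L$ from Proposition~\ref{prop:runs}, and then $m_0,\gamma_0$ from Lemma~\ref{lem:accurate}. This proves the two displayed bounds. By \eqref{eq:energy},
\[
\int_s^\infty q\le\sum_{i\ge0}\sqrt{E(s+i)}=O(e^{-\lambda s/2}),
\]
so the parameters converge at this rate. For bounded $x$ we have $|f(x,\theta)-f(x,\theta')|\le C(1+|\theta|+|\theta'|)|\theta-\theta'|$. By Gronwall's inequality, $Z_i$ is thus continuous in $\Theta\in L^2(\rho_0)$. Hence $E$ is continuous in the parameters and vanishes at the limit.
\end{proof}

\begin{remark}\label{rem:general}
Proposition~\ref{prop:runs} does not use equation \eqref{eq:deep}. It applies to any absolutely continuous curve $\rho_s=\rho_s(d\theta,t)\,dt$ in $W_2$ for which \eqref{eq:energy} holds, with the metric speed of $\rho_s$ in place of $\|\partial_s\Theta\|$. Indeed, $(\int|\theta|^2d\rho)^{1/2}$ is $1$-Lipschitz for $W_2$. This includes the flow in $(\theta,t)$ of \cite{lu}, and ReLU blocks with type (F), whenever such a curve exists. The proof also works with $g=0$, which is the form of the network in \cite{chen}.
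\end{remark}

For a general data distribution there are infinitely many levels, and we prove only the following conditional statement.

\begin{proposition}\label{prop:pop}
Let $\mu$ be any compactly supported distribution, let $y\in L^2(\mu)$, and let $w_2$ be injective. Take type (F) with $m=\infty$, and replace averages over the data by $\E_\mu$. Every solution with $\sup_s\int|\theta|^2d\rho_s<\infty$ satisfies $E(s)\to0$.
\end{proposition}
\begin{proof}
Here $F=g(Z)+\ip{H}{\Phi(Z)}$ exactly, and $\eps\int_0^\infty\|T\|^2\le E(0)$. So $\|H(s)\|=O(\sqrt s)$, and there are times $s_k\to\infty$ with $\sqrt{s_k}\,\|T(s_k)\|\to0$. By Lemma~\ref{lem:forward}, the maps $Z^k=X_{\rho_{s_k}}(\cdot,1)$ are uniformly bounded and uniformly bi-Lipschitz on the support of $\mu$. A subsequence converges uniformly to a continuous injective map $Z^\infty$. Given $\delta>0$, we can therefore choose $\varphi\in C_c^\infty$ with $\|(g+\varphi)(Z^\infty)-y\|_\mu\le\delta$. By \eqref{eq:fourier}, at time $s_k$,
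\[
\|r\|_\mu^2=\ip{T}{H-\varphi^*}+\ip{r}{(g+\varphi)(Z^k)-y}_\mu\le o(1)+\delta\|r\|_\mu .
\]
Since $E$ is nonincreasing and $\delta$ is arbitrary, $E\to0$.
\end{proof}

\section{Finite ResNets as a Numerical Scheme}

Replace \eqref{eq:ode} by a network of depth $D$ and width $W$,
\[
X^{l+1}=X^l+\frac1{DW}\sum_{j=1}^Wf(X^l,\theta_{lj})\quad(0\le l<D),\qquad X^0=w_2x,\qquad Z=X^D .
\]
Train it by $\partial_s\theta_{lj}=-DW\,\nabla_{\theta_{lj}}E$ together with \eqref{eq:last}, with $m<\infty$. If $m=\eps DW$, all neurons of the network have the same prefactor and the same learning rate.

\begin{corollary}\label{cor:finite}
Fix the data and $f$ as in Assumption~\ref{as}, the type of the last block, and $\eps,R>0$, $\delta\in(0,1)$. There are $m_0,\gamma_0,\lambda>0$ such that the following holds with probability at least $1-\delta$ if $m\ge m_0$, and $\gamma\ge\gamma_0$ for type (T). There is a depth $D_0$, which may depend on the sampled last block, such that for all $D\ge D_0$, all $W\ge1$ and all initial weights with $|\theta_{lj}|\le R$,
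\[
E(s)\le e^{-\lambda s}E(0)\qquad\text{for all }s\ge0 .
\]
\end{corollary}
\begin{proof}
This finite-dimensional gradient flow exists for all time and satisfies \eqref{eq:energy}. The increment of layer $l$ has Lipschitz constant at most $c_l=\frac{C_f}{DW}\sum_j(1+|\theta_{lj}|^2)$. Let $S_*$ be the first time at which some $c_l$ reaches $1/2$. It is positive if $D>2C_f(1+R^2)$. Before $S_*$, layer $l$ multiplies distances by at least $1-c_l\ge e^{-2c_l}$. So Lemma~\ref{lem:forward} holds for the discrete network with $\Gamma^2$ in place of $\Gamma$. We thus have a run on $[0,S_*)$, with $K$ independent of $D$ and $W$.

By Lemma~\ref{lem:accurate} and Proposition~\ref{prop:runs}, $L\le\bar L$ and $E$ decays exponentially on $[0,S_*)$. In the rest of the proof, constants may depend on the last block but not on $D$ or $W$. We have $\int_0^{S_*}\|r\|_\mu\,ds\le C$. The bound on $L$ controls the hidden states, the products of layer Jacobians and the weights of the last block. Backpropagation therefore gives $|\partial_s\theta_{lj}|\le C(1+|\theta_{lj}|)\|r\|_\mu$. By Gronwall's inequality, $|\theta_{lj}|\le R'$ on $[0,S_*)$, with $R'\ge R$ independent of $D$ and $W$. If $D>2C_f(1+R'^2)$, no $c_l$ can reach $1/2$, and $S_*=\infty$.
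\end{proof}

\section{A Counterexample for Smooth Kernels}\label{sec:sharp}

For type (F), the condition $\beta>1$ says that the frequencies have finite variance. In this range Theorem~\ref{thm:main} is false. The features can slide sideways while they merge, so that the last block never has time to correct its slope where they are.

\begin{proposition}\label{prop:sharp}
Take type (F) with $\beta>1$, $m=\infty$ and any $\eps>0$. Let $d=2$, $w_2=I$, $w_1=(1,0)$, and
\[
x_\pm=(\pm1,0),\qquad y_\pm=\mp1,\qquad f(z,\theta)=(-\theta^2z_1,\ \theta)\quad\text{for }z=(z_1,z_2),\ \theta\in\R .
\]
If $\rho_0(\cdot,t)$ is the Dirac mass at a sufficiently large $\theta_0$, then $E(s)>1/2$ for all $s$, although $\min E=0$.
\end{proposition}
\begin{proof}
Assumption~\ref{as} holds. Formula \eqref{eq:fourier} is valid for all $\beta>0$ and shows that $\min E=0$. Since $\int|\omega|^2d\nu_*<\infty$, the flow is a locally Lipschitz ODE for $(\Theta,a)$ in $L^\infty$. It preserves the closed subspace on which $\Theta=\theta(s)$ does not depend on $t$ and $a$ is odd in $\omega_1$. On this subspace, the function $\psi_s(z)=\eps\int\ip{w_1}{a}\cos(\xi\cdot\bar z)\,d\nu_*$ is odd in $z_1$. With $\Delta=e^{-\theta^2}$, we have $Z_\pm=(\pm\Delta,\theta)$, $r_-=-r_+$, and
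\begin{gather*}
r_+=1+\Delta+\psi_s(Z_+),\qquad\partial_s\theta=r_+\big[2\theta\Delta\,(1+\partial_1\psi_s(Z_+))-\partial_2\psi_s(Z_+)\big],\\
\psi_s(z)=-\frac\eps2\int_0^sr_+\big[\kk(z,Z_+)-\kk(z,Z_-)\big]\,ds'.
\end{gather*}

The quantity $\Psi(s)=\sup_z(|\partial_1\psi_s|+|\partial_1\partial_2\psi_s|)$ is continuous and vanishes at $s=0$. Suppose that $\Psi\le1/4$ on $[0,s]$. By oddness, $|\psi(Z_+)|$ and $|\partial_2\psi(Z_+)|$ are at most $\Delta/4$ there. If $\theta_0\ge1$, it follows that
\begin{equation}\label{eq:boot}
r_+>1,\qquad\partial_s\theta\ge\theta_0\,r_+\Delta\qquad\text{on }[0,s].
\end{equation}

The frequency $\omega$ has the law of $A\zeta$, where $\zeta\sim\mathcal N(0,I_2)$ and $A^{-2}$ is an independent chi-squared variable with $2\beta$ degrees of freedom. Thus $\kk(z,z')=\frac12\E[e^{-A^2|z-z'|^2/2}]$, and $\E[A^2]=1/(2\beta-2)$. Put
\[
G(u)=\E\big[(A^2+A^4|u|)\,e^{-A^2u^2/2}\big],\qquad\int_\R G=\sqrt{2\pi}\,\E[A]+2\E[A^2]<\infty .
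\]
For each fixed $A$, write the difference of the two Gaussians as an integral of the derivative along the segment from $Z_-$ to $Z_+$. Using \eqref{eq:boot} to change variables, we get
\[
|\partial_1\psi_s(z)|+|\partial_1\partial_2\psi_s(z)|\le\eps\int_0^sr_+\Delta\;G(z_2-\theta)\,ds'\le\frac\eps{\theta_0}\int_\R G .
\]
For large $\theta_0$ this is at most $1/8$. By continuity, $\Psi\le1/4$ for all time, and $E=r_+^2/2>1/2$.
\end{proof}

\begin{remark}\label{rem:nonlazy}
Take the same example with $1/2<\beta<1$ and $\theta_0=1$. Now Theorem~\ref{thm:main} gives zero loss for every $\eps>0$. Since $|\psi_s|+|\nabla\psi_s|\le C\eps s$, as $\eps\to0$ the deep part follows the trajectory with $\eps=0$ on any bounded time interval. Along that trajectory $\partial_s\theta=2\theta\Delta(1+\Delta)$, so $\Delta\to0$. The theorem therefore covers trajectories on which the distance between the features, and with it the least eigenvalue of the Gram matrix, falls by an arbitrarily large factor before the data are fitted.
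\end{remark}

\section{Discussion and Conclusion}

\subsection{Conclusion}

The theorem of \cite{lu} certifies certain stationary points of a mean-field ResNet as global minimizers. We have shown that, with one rough block of arbitrarily small step size at the end, the gradient flow on finite data reaches a global minimizer exponentially fast, however the deep part is initialized. The proof uses only the energy inequality for the deep part and the quadratic growth of its blocks. For Mat\'ern features the statement holds for smoothness below $1$ and fails above $1$.

\subsection{Discussion and Future Work}

First, the constants $\lambda$, $m_0$ and $\gamma_0$ come from a compactness argument, and we have no explicit bounds on them. In type (T) the gain $\gamma_0$ depends on the data, and the inner weights of the last block, although trained, move little compared with their size.

Second, the endpoint $\beta=1$ is not decided here, and neither is the case of a tanh block with $\gamma=1$.

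Finally, the proof uses the finiteness of the data twice, to count the active scales and to separate the levels. Whether the moment bound in Proposition~\ref{prop:pop} can be removed remains open.

\end{document}
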